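\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mr}{mr}

\begin{document}
\title{A short proof that typical fooling-set patterns\\ have linear minimum rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A fooling-set pattern is a square $0/1$-matrix with ones on the diagonal in which no two off-diagonal ones face each other across the diagonal.  Pourmoradnasseri and Theis gave lower bounds on the minimum rank of a random pattern of size~$n$ and density~$p$ in three regimes, with a different argument for each, and conjectured an $\Omega(n)$ bound for all fields and densities.

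  We prove both their theorem and their conjecture by a single count of monomials.  For any given field, any $n\ge2$, and any $p\in\left]0,1\right]$, the minimum rank of a uniformly random fooling-set pattern of size~$n$ and density~$p$ exceeds $n/100$ with probability at least $1-e^{-n/500}$.  The proof is self-contained and uses only linear independence and elementary bounds on binomial coefficients.
\end{abstract}

\section{Introduction}\label{sec:intro}
Given a Boolean function~$f$ of two arguments, the pairs $(x_1,y_1),\dots,(x_n,y_n)$ form a \textit{fooling set} if the matrix with entries $P_{k,\ell}:=f(x_k,y_\ell)$ satisfies
\begin{equation*}
  P_{k,k}=1 \text{ for all $k$,} \qquad P_{k,\ell}P_{\ell,k}=0 \text{ for all $k\ne\ell$.}
\end{equation*}
Any $P\in\{0,1\}^{n\times n}$ with these two properties is called a \textit{fooling-set pattern of size~$n$}.  A large fooling set rules out cheap communication protocols~\cite{KN} and small extended formulations~\cite{FKPT}.

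How large it can be is limited by rank.  For a matrix~$M$ over a field~$\FF$, let $\sigma(M)$ be the $0/1$-matrix that marks the nonzero entries of~$M$, and define the \textit{minimum rank} of~$P$ by
\begin{equation*}
  \mr_\FF(P) := \min\bigl\{ \rk M \bigm| M\in\FF^{n\times n},\ \sigma(M)=P \bigr\}.
\end{equation*}
The argument of Dietzfelbinger, Hromkovi\v{c}, and Schnitger~\cite{DHS} gives $\mr_\FF(P)\ge\sqrt n$ for every fooling-set pattern, and specially constructed patterns come within a constant factor of this~\cite{FT,FHLT}.

Pourmoradnasseri and Theis~\cite{PT} asked what happens for random patterns.  They considered two distributions:
\begin{description}[nosep]
\item[$Q(n)$] is uniform on the fooling-set patterns of size~$n$;
\item[$R(n,p)$] is uniform on those of \textit{density} $p\in\left]0,1\right]$, that is, with exactly $\lceil p\binom n2\rceil$ off-diagonal ones.
\end{description}
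Their main result reads as follows.\footnote{This is Theorem~2 in~\cite{PT}.  Its parts (a) and~(c) are printed there with $\Omega(1)$; the abstract and the proofs show that $\Omega(n)$ is meant.}

\begin{theorem}[\cite{PT}]\label{thm:PT}
  Each of the following holds with probability tending to~$1$ as $n\to\infty$.
  \begin{enumerate}[label=(\alph*)]
  \item If $\FF$ is any field and $p=O(1/n)$, then $\mr_\FF(R(n,p))=\Omega(n)$.
  \item If $\FF$ is a finite field of order $F=F(n)$ and $100\max(1,\ln\ln F)/n\le p\le1$, then
    \begin{equation*}
      \mr_\FF(R(n,p)) = \Omega\Bigl(\frac{\log(1/p)}{\log(1/p)+\log F}\;n\Bigr)
      \quad\text{and}\quad
      \mr_\FF(R(n,p)) = \Omega(n/\log F).
    \end{equation*}
  \item If $\FF$ is any field and $p$ is constant, then $\mr_\FF(R(n,p))=\Omega(n)$.  Also, $\mr_\FF(Q(n))=\Omega(n)$.
  \end{enumerate}
\end{theorem}

They conjectured that the $\Omega(n)$ bound needs no restriction on the field or the density \cite[Conjecture~3]{PT}.  We prove this stronger statement directly.

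\begin{theorem}\label{thm:main}
  For every field~$\FF$, every $n\ge2$, and every $p\in\left]0,1\right]$,
  \begin{equation*}
    \Pr\bigl( \mr_\FF(R(n,p)) \le n/100 \bigr) \le e^{-n/500}.
  \end{equation*}
  The same inequality holds with $Q(n)$ in place of $R(n,p)$.
\end{theorem}

The field is chosen before the pattern is drawn, but since the constants are absolute, both $\FF$ and~$p$ may vary with~$n$.  Theorem~\ref{thm:main} therefore contains the conjecture and parts (a) and~(c) of Theorem~\ref{thm:PT}.  It also contains part~(b), because the fraction there is at most~$1$ and $F\ge2$.

\medskip
In~\cite{PT}, part~(a) is proved through independent sets in graphs.  Part~(b) enumerates matrices over a finite field, with the help of a Chernoff bound and entropy estimates.  Part~(c) combines an enumeration of echelon forms with a theorem on zero-patterns of polynomials.

Our proof takes two ideas from earlier work.  The first is the method behind that theorem, due to R\'onyai, Babai, and Ganapathy~\cite{RBG}: attach to each pattern the product of the polynomials that do not vanish in it, and show that these products are linearly independent.  Hall, Hogben, Martin, and Shader~\cite{HHMS} adapted it to patterns of bounded weight in order to study the minimum rank of random graphs.  There, as in the original proof of~(c), the resulting constant tends to~$0$ with~$p$.  The second idea is to fix the support of a spanning set of rows and columns and to profit from its sparsity.  It appears in Golovnev, Regev, and Weinstein~\cite{GRW} and in the original proof of~(b).

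The closest earlier argument is that of Alon, Balla, Gishboliner, Mond, and Mousset~\cite{ABGMM}, who already combine the two ideas.  They use Cramer's rule to express a matrix of rank~$r$ through polynomials of degree $r+1$ in the entries of a sparse row basis and a sparse column basis.  Their subject is the \textit{minrank} of a graph, for which the entries at edges are allowed to vanish.  For $G_{n,p}$ with $1/n\le p\le1-n^{-0.99}$, they show that it is typically of order $n\log(1/p)/\log n$ over any field, which is sublinear when $p=n^{-o(1)}$.

What differs here is that we fix only spanning rows, keep the coefficients of the other rows as variables, and bound the degree \textit{separately} in the two groups of variables.  The resulting bound can be summed over all supports of the spanning rows, sparse or not.  So we need neither a sparse basis nor a concentration inequality, and one calculation covers every nontrivial density.  The next section gives the whole proof.

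\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Fix a field~$\FF$ and integers $n\ge2$ and $0\le r\le n$.  Let $v:=r(n-1)$, the number of off-diagonal positions in $r$~rows.  In this section, a \textit{pattern} is a fooling-set pattern of size~$n$.  We write $E(P)$ for the set of positions of the off-diagonal ones of a pattern~$P$.

Let $I\subseteq[n]$ have $r$ elements, and let $S$ be a subset of the $v$ off-diagonal positions in $I\times[n]$.  We say that $P$ has \textit{type} $(I,S)$ if $E(P)\cap(I\times[n])=S$ and $P=\sigma(M)$ for some $M\in\FF^{n\times n}$ whose diagonal entries are~$1$ and whose row space is spanned by the rows indexed by~$I$.

Every pattern with $\mr_\FF(P)\le r$ has at least one type.  To see this, take a matrix attaining the minimum, scale its rows so that the diagonal entries become~$1$, and let $I$ be any $r$-set containing the indices of a row basis.

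\begin{lemma}\label{lem:type}
  Let $(I,S)$ be as above, and let $m\ge w:=|S|$.  The number of patterns of type $(I,S)$ with exactly $m$ off-diagonal ones is at most
  \begin{equation*}
    \binom{v+m-w}{v}\binom{m}{w}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Let $\mathcal P$ be the set of these patterns, and put $d:=m-w$.  Let $X$ be an $([n]\setminus I)\times I$ matrix of distinct variables; there are $r(n-r)\le v$ of them.  Let $Y$ be the $I\times[n]$ matrix which has a new variable in each of the $w$ positions of~$S$, ones in the positions $(j,j)$, $j\in I$, and zeros elsewhere.  For $P\in\mathcal P$, define the following polynomial over~$\FF$, a product of $d$~factors:
  \begin{equation*}
    g_P := \prod_{(k,\ell)\in E(P)\setminus S} (XY)_{k,\ell}.
  \end{equation*}

  For each $P'\in\mathcal P$, choose a matrix~$M'$ as in the definition of type.  Let $u_{P'}$ be an assignment of the variables that turns $Y$ into the rows of~$M'$ indexed by~$I$, and $X$ into coefficients expressing the other rows of~$M'$ through these.  At $u_{P'}$, we have $(XY)_{k,\ell}=M'_{k,\ell}$ for all $k\notin I$ and all~$\ell$.  Hence
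  \begin{equation*}
    g_P(u_{P'})\ne0
    \iff E(P)\setminus S\subseteq E(P')\setminus S
    \iff P=P',
  \end{equation*}
  where the last step holds because both sets have $d$ elements.  It follows that the polynomials $g_P$, $P\in\mathcal P$, are linearly independent.

  Every entry of $XY$ has degree at most~$1$ in the variables of~$X$, and at most~$1$ in those of~$Y$.  So every monomial of~$g_P$ is the product of a monomial of degree at most~$d$ in~$X$ and one of degree at most~$d$ in~$Y$.  There are at most $\binom{v+d}{v}\binom{w+d}{w}$ such products, and $|\mathcal P|$ cannot exceed their number.
\end{proof}

The separate degrees are what makes the lemma useful for small densities: the values in the spanning rows cost only the factor $\binom mw\le2^m$, whatever the field.  We now add up over all types, using the inequality
\begin{equation}\label{eq:binom}
  \binom{a+b}{a} \le t^{-a}(1-t)^{-b} \qquad\text{for integers $a,b\ge0$ and $0<t<1$.}
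\end{equation}
It holds because $\binom{a+b}{a}t^a(1-t)^b$ is one term in the expansion of $(t+(1-t))^{a+b}=1$.

\begin{lemma}\label{lem:count}
  Let $1\le m\le\binom n2$ and $\delta:=m/\binom n2$.  The number of patterns~$P$ with exactly $m$ off-diagonal ones and $\mr_\FF(P)\le r$ is at most
  \begin{equation*}
    \binom nr \Bigl(\frac{5}{3\delta}\Bigr)^{m} e^{12mr/n}.
  \end{equation*}
\end{lemma}
\begin{proof}
  As $0<\delta\le1$, we have $(1-3\delta/4)(1+3\delta)=1+\frac94\delta(1-\delta)\ge1$.  Thus, for $0\le w\le m$, inequality~\eqref{eq:binom} with $t=3\delta/4$ and with $t=1/5$ gives, respectively,
  \begin{equation*}
    \binom{v+m-w}{v} \le \Bigl(\frac{4}{3\delta}\Bigr)^{m-w}(1+3\delta)^v
    \qquad\text{and}\qquad
    \binom mw \le 4^w\Bigl(\frac54\Bigr)^m.
  \end{equation*}
  By Lemma~\ref{lem:type}, the number of patterns of type $(I,S)$ with $m$ off-diagonal ones is therefore at most
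  \begin{equation*}
    \Bigl(\frac{5}{3\delta}\Bigr)^{m}(1+3\delta)^v\,(3\delta)^{|S|}.
  \end{equation*}
  (If $|S|>m$, there are none.)  There are $\binom nr$ choices of~$I$.  For each of them, $S$ runs over the subsets of a $v$-element set, so $\sum_S(3\delta)^{|S|}=(1+3\delta)^v$.  Finally, $(1+3\delta)^{2v}\le e^{6\delta v}=e^{12mr/n}$.
\end{proof}

It remains to compare this count with the number of all patterns.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Fix $0\le m\le\binom n2$, and let $P$ be uniformly distributed on the patterns with exactly $m$ off-diagonal ones.  It suffices to prove the inequality for~$P$: the distribution $R(n,p)$ is of this form, and so is $Q(n)$ conditioned on its number of off-diagonal ones.

  If $m<0.99n$, then more than $n/100$ rows of~$P$ have their only~$1$ on the diagonal.  These rows are linearly independent in every~$M$ with $\sigma(M)=P$, so $\mr_\FF(P)>n/100$ always.

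  Now let $m\ge0.99n$, and put $r:=\lfloor n/100\rfloor$ and $\delta:=m/\binom n2$.  A pattern is specified by $m$ pairs of opposite positions and one position from each pair.  By the bound $\binom Nm\ge(N/m)^m$, the number of possible values of~$P$ is
  \begin{equation*}
    \binom{\binom n2}{m}2^m \ge \Bigl(\frac2\delta\Bigr)^m.
  \end{equation*}
  We divide the bound of Lemma~\ref{lem:count} by this.  Note that $5/6\le e^{-0.18}$, and that \eqref{eq:binom} with $t=1/100$ gives $\binom nr\le100^{n/100}(100/99)^n\le e^{0.057n}$.  Hence
  \begin{equation*}
    \Pr\bigl(\mr_\FF(P)\le n/100\bigr)
    \le \binom nr\Bigl(\frac56\Bigr)^m e^{0.12m}
    \le e^{0.057n-0.06m}
    \le e^{-0.0024n}
    \le e^{-n/500}. \qedhere
  \end{equation*}
\end{proof}

\begin{thebibliography}{10}

\bibitem{ABGMM}
N.~Alon, I.~Balla, L.~Gishboliner, A.~Mond, and F.~Mousset.
The minrank of random graphs over arbitrary fields.
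arXiv:1809.01873, 2018.

\bibitem{DHS}
M.~Dietzfelbinger, J.~Hromkovi\v{c}, and G.~Schnitger.
A comparison of two lower-bound methods for communication complexity.
\textit{Theoret. Comput. Sci.}, 168(1):39--51, 1996.

\bibitem{FKPT}
S.~Fiorini, V.~Kaibel, K.~Pashkovich, and D.~O. Theis.
Combinatorial bounds on nonnegative rank and extended formulations.
\textit{Discrete Math.}, 313(1):67--83, 2013.

\bibitem{FHLT}
M.~Friesen, A.~Hamed, T.~Lee, and D.~O. Theis.
Fooling-sets and rank.
\textit{European J. Combin.}, 48:143--153, 2015.

\bibitem{FT}
M.~Friesen and D.~O. Theis.
Fooling-sets and rank in nonzero characteristic.
In \textit{The Seventh European Conference on Combinatorics, Graph Theory and Applications}, CRM Series~16, pages 383--390, 2013.

\bibitem{GRW}
A.~Golovnev, O.~Regev, and O.~Weinstein.
The minrank of random graphs.
arXiv:1607.04842, 2016.

\bibitem{HHMS}
H.~T. Hall, L.~Hogben, R.~Martin, and B.~Shader.
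Expected values of parameters associated with the minimum rank of a graph.
\textit{Linear Algebra Appl.}, 433(1):101--117, 2010.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan.
\textit{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem{PT}
M.~Pourmoradnasseri and D.~O. Theis.
The (minimum) rank of typical fooling-set matrices.
arXiv:1608.07038, version dated December~5, 2016.

\bibitem{RBG}
L.~R\'onyai, L.~Babai, and M.~K. Ganapathy.
On the number of zero-patterns of a sequence of polynomials.
\textit{J. Amer. Math. Soc.}, 14(3):717--735, 2001.

\end{thebibliography}
\end{document}
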